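# Sharp Multiplicity Bounds in the Existence Theorem for Multicommodity Circulations

Claude

*Autonomous unpublished manuscript*

Hassin's existence theorem for two-commodity circulations replaces the node sets of Hoffman's theorem by sets in which a node may be repeated any number of times. This paper determines the multiplicities needed to prove infeasibility when the bounds are nonnegative and the network stays infeasible after its upper bounds are multiplied by a fixed $\alpha>1$. For $n$ nodes the worst case is $n^{(\alpha+1)/(\alpha-1)+o(1)}$. For a fixed number $p\ge2$ of commodities, with compatible submodular upper and supermodular lower bounds on each arc, the exponent is $1+\min\{p,\alpha+1\}/(\alpha-1)$. For two commodities without joint lower bounds it is $1/(\alpha-1)$ when $\alpha<2$, and no repetition is needed when $\alpha\ge2$.

## I. INTRODUCTION

In a multicommodity circulation several kinds of goods share the arcs of a directed network. An upper bound on their combined flow represents a common facility. A lower bound on their combined flow represents a requirement that any of the goods can meet.

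For one commodity, Hoffman [8] showed that infeasibility can always be proved by a set of nodes into which more flow is forced than can leave. For two commodities, Hassin [4, Theorem 2] showed that a pair of sets suffices, provided that nodes may be repeated. His theorem puts no limit on the multiplicities, and in his example, based on one of Jewell [11], they grow with the network.

What does the theorem still guarantee if the multiplicities are limited? Equivalently, how large must they be to expose a network that is infeasible by a wide margin? Suppose that all bounds are nonnegative, and that an $n$-node network stays infeasible when every upper bound is multiplied by a fixed $\alpha>1$. We find the exact exponent of the worst-case multiplicity in three models:

(1) *Two commodities.* The multiplicity is $n^{(\alpha+1)/(\alpha-1)+o(1)}$. Thus multiplicities up to $n^\theta$, with $\theta>1$, decide feasibility to within a factor tending to $(\theta+1)/(\theta-1)$, and no better. Multiplicities of order $n$ guarantee no constant factor.

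(2) *A fixed number $p\ge2$ of commodities*, with bounds on sets of commodities satisfying condition (2) of Sec. II. The exponent is

$$\theta_p(\alpha)=1+\frac{\min\{p,\alpha+1\}}{\alpha-1}.$$

It stops increasing once $p\ge\alpha+1$, and it never exceeds the two-commodity exponent by more than one.

(3) *Two commodities with separate lower bounds only*, which includes ordinary flows with supplies and demands. The exponent is $1/(\alpha-1)$ for $\alpha<2$. At $\alpha=2$ the multiplicity drops abruptly from more than linear to one.

Earlier work concerns the two ends of this scale. At the exact end, two-commodity flow is as hard as linear programming [1, 10], and directed multiflows have unbounded fractionality in general [6]. At the other end are tests by ordinary cuts. Their approximation factors have been studied extensively [12, 15], and [14, 16] investigate when they are exact in directed networks. To our knowledge, the trade-off between multiplicity and accuracy has not been determined before.

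Some of our tools are familiar. Rounding with a random offset is standard, and averaging over windows of scales is a form of the shifting technique [7]. Arcs reserved for one commodity are used in Itai's reduction [10], and expanders are used to separate flows from cuts in [12].

Section II contains the definitions. Sections III and IV prove the upper and lower bounds for the first two models, and Sec. V treats the third.

## II. NOTATION AND TERMINOLOGY

Let $(N,A)$ be a directed network with $n\ge2$ nodes, and let $P=\{1,\dots,p\}$ be the set of commodities. A *circulation* assigns flows $x^r_{ij}$ to the arcs so that each commodity $r$ is conserved at every node. It is *feasible* if

$$d_{ij}(R)\le\sum_{r\in R}x^r_{ij}\le k_{ij}(R)\qquad (i,j)\in A,\ R\subseteq P. \tag{1}$$

The bounds are finite and nonnegative, and vanish for $R=\emptyset$. On each arc we assume that

$$k\text{ is submodular},\quad d\text{ is supermodular},\quad k(R)-k(R-S)\ge d(S)-d(S-R)\quad (R,S\subseteq P). \tag{2}$$

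These are conditions (17)–(19) of [4], applied to sets of commodities. For $p=2$ they are the normalization (11) of [4], which loses no generality. They imply that $k$ and $d$ are nondecreasing. Hence they remain valid when $k$ is multiplied by $\alpha\ge1$.

For a set function $f$ and $a\in\mathbb R^p_+$, let

$$\hat f(a)=\int_0^\infty f(\{r:a_r>u\})\,du$$

be the Lovász extension [13]. It is linear on the vectors whose coordinates are arranged in any one fixed weak order. The functions $\hat k$ and $\hat d$ are nondecreasing and positively homogeneous, and $\hat k$ is subadditive. In particular $k(\{r\})a_r\le\hat k(a)$.

A *labeling* $t$ gives each node $i$ a vector $t_i$ of $p$ nonnegative integers. The *multiplicity* $t^r_i$ is the number of copies of node $i$ in the set belonging to commodity $r$. With positive parts taken coordinatewise, put

$$K(t)=\sum_{(i,j)\in A}\hat k_{ij}\big((t_i-t_j)^+\big),\qquad D(t)=\sum_{(i,j)\in A}\hat d_{ij}\big((t_j-t_i)^+\big).$$

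The existence theorem states that a feasible circulation exists if and only if

$$K(t)\ge D(t)\quad\text{for every labeling }t. \tag{3}$$

For $p=2$ this is inequality (12) of [4]. For general $p$, we use the fact that under (2) the flows allowed on an arc form a nonempty polytope, on which the maximum of $a\cdot x$ is $\hat k(a^+)-\hat d((-a)^+)$ [2, 5]. The vectors orthogonal to all circulations are the differences $(t_i-t_j)$ of real node vectors, so the separation theorem gives (3) for real $t$. Continuity, scaling and translation reduce this to labelings.

A network is *$\alpha$-infeasible* if it has no feasible circulation after all upper bounds are multiplied by $\alpha$. By (3), this means that $D(t)>\alpha K(t)$ for some labeling. Let $q_p(n,\alpha)$ be the least integer $q$ such that every $\alpha$-infeasible network with $n$ nodes has a labeling with multiplicities at most $q$ that violates (3).

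## III. SUFFICIENT MULTIPLICITIES

**Theorem 1.** For all $n,p\ge2$ and $\alpha>1$,

$$q_p(n,\alpha)\le\min\Big\{\,n\big\lceil (en^{\alpha+1})^{1/(\alpha-1)}\big\rceil,\ \ 2n(2en)^{p/(\alpha-1)}\Big\}.$$

In particular $q_p(n,\alpha)=O(n^{\theta_p(\alpha)})$ for fixed $p$ and $\alpha$.

The proof measures a given labeling in units of $\delta$, suppresses what is too large or too small at that scale, and integrates over $\delta$.

For a nondecreasing function $\psi$ on $\mathbb R_+$ with $\psi(0)=0$, write $I(\psi)=\int_0^\infty\psi(u)u^{-2}du$. Direct integration gives, for $0<u_0\le u_1$,

$$I\big(\min\{u,u_1\}\,\mathbf 1[u\ge u_0]\big)=1+\ln\frac{u_1}{u_0},\qquad I\big((\min\{u,u_1\}-u_0)^+\big)=\ln\frac{u_1}{u_0}. \tag{4}$$

Let $\psi$ act coordinatewise on vectors. If $I(\psi)$ is finite, then

$$\int_0^\infty\hat f\big(\psi(a/\delta)\big)\,d\delta=I(\psi)\,\hat f(a). \tag{5}$$

Indeed, $\int_0^\infty\psi(a_r/\delta)\,d\delta=I(\psi)a_r$ for each $r$. Moreover, all the vectors $\psi(a/\delta)$ respect the order of the coordinates of $a$, and $\hat f$ is linear on such vectors.

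*Proof:* Let $D(t)>\alpha K(t)$. For each commodity, sort the distinct values $t^r_i$, and call the differences between consecutive values its *gaps*. There are fewer than $n$ gaps.

Each construction below replaces the gaps by new nonnegative gaps, with the lowest value placed at zero. The order of the nodes is therefore weakly preserved. For an ordered pair of nodes, write $a=(t_i-t_j)^+$, and let $a'$ be the corresponding vector for the new labeling. Each $a_r$ is a sum of gaps, and it is an empty sum if $t^r_i\le t^r_j$.

(a) *The first bound.* Let $H=\lceil(en^{\alpha+1})^{1/(\alpha-1)}\rceil$, so that $H>n$. For $\delta>0$, replace each gap $g$ by $\lfloor\min\{g/\delta,H\}\rfloor$. This gives a labeling $T_\delta$ with multiplicities at most $nH$. With $u=a_r/\delta$,

$$(\min\{u,H\}-n)^+\le a'_r\le\min\{u,nH\}\,\mathbf 1[u\ge1].$$

The left inequality holds because $\min\{\cdot,H\}$ is subadditive and each rounding loses less than one. By (4), (5) and monotonicity,

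$$\int_0^\infty D(T_\delta)\,d\delta\ge\ln(H/n)\,D(t),\qquad \int_0^\infty K(T_\delta)\,d\delta\le(1+\ln nH)\,K(t).$$

The choice of $H$ gives $\alpha\ln(H/n)\ge1+\ln nH$. The first integral therefore exceeds the second, and some $T_\delta$ violates (3).

(b) *The second bound.* Let $H>2$ be real, and put

$$\omega(u)=\min\{u,H\}\,\mathbf 1[u\ge1/n],\qquad\chi(u)=(\min\{u,H\}-2)^+.$$

Replace each gap $g$ by $\omega(g/\delta)$. Add one uniform random number from $[0,1)$ to all the resulting values, and round down. This gives a random labeling $T_\delta$ with multiplicities at most $nH$.

The rounding changes each difference by less than one and preserves its expectation. The discarded terms $g/\delta<1/n$ total less than one. Hence

$$a'_r\ge\chi(a_r/\delta),\qquad \mathbb E\,a'_r=\sum\omega(g/\delta),$$

where the sum is over the gaps that make up $a_r$.

Put $\lambda=\ln(H/2)$ and $\kappa=\ln(2en)$. By (4), $I(\chi)=\lambda$ and $I(\omega)=\lambda+\kappa$. Thus

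$$\int_0^\infty\mathbb E\,a'_r\,d\delta=(\lambda+\kappa)a_r,\qquad\int_0^\infty\mathbb E\big(a'_r-\chi(a_r/\delta)\big)\,d\delta=\kappa a_r. \tag{6}$$

Subadditivity gives

$$\hat k(a')\le\hat k\big(\chi(a/\delta)\big)+\sum_r k(\{r\})\big(a'_r-\chi(a_r/\delta)\big).$$

Integrate, use $k(\{r\})a_r\le\hat k(a)$, and sum over the arcs. Together with $a'\ge\chi(a/\delta)$, this yields

$$\int_0^\infty\mathbb E\,K(T_\delta)\,d\delta\le(\lambda+p\kappa)K(t),\qquad\int_0^\infty\mathbb E\,D(T_\delta)\,d\delta\ge\lambda D(t). \tag{7}$$

For $H=2(2en)^{p/(\alpha-1)}$ we have $\alpha\lambda=\lambda+p\kappa$. Hence some outcome $T_\delta$ violates (3). ∎

**Example.** Let $p=2$ and $\alpha=3$. If Hassin's inequalities hold for all multiplicities up to $11n^2$, then a feasible circulation exists once the upper bounds are tripled.

## IV. NECESSARY MULTIPLICITIES

**Theorem 2.** For fixed $p\ge2$ and $\alpha>1$,

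$$q_p(n,\alpha)=n^{\theta_p(\alpha)+o(1)}.$$

The lower bound holds even for networks with $O(n)$ arcs in which each arc constrains only the individual commodities and their total.

We build a network that compares differences of multiplicities at many scales. A labeling with small multiplicities can be active on only a limited window of these scales, and it loses at the edges of the window. Lemma 1 measures that loss.

Fix integers $\Lambda>\rho\ge1$, and put $\tau=\Lambda/\rho$ and

$$\gamma=\begin{cases}\dfrac{\tau+p-1}{\tau-1}&\tau\le2,\\[2mm] \min\Big\{\dfrac{\tau+p-1}{\tau-1},\ \dfrac{\tau}{\tau-2}\Big\}&\tau>2.\end{cases}$$

Note that $\tau<\theta_p(\alpha)$ implies $\gamma>\alpha$.

A *type* is a vector $s\in\{0,\dots,\rho\}^p$ with $s_1=0$. We define two probability distributions $\pi_D$ and $\pi_K$ on types. Let $\sigma$ be uniform on $\{1,\dots,\rho\}$.

- If $p=2$, both distributions give $(0,\rho)$ with probability $1-1/\tau$, and $(0,\sigma)$ with probability $1/\tau$.
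- If $p\ge3$, then $\pi_D$ gives $(0,\rho,\sigma,0,\dots,0)$, and $\pi_K$ gives $(0,\rho,0,\dots,0)$.

Let $(\varphi_y)$ be a nonnegative sequence, indexed by the integers, that vanishes outside $0\le y<\Lambda$. Put $\Phi=\sum_y\varphi_y$ and

$$G=\mathbb E_{\pi_D}\sum_{y\ge\rho}\min_r\varphi_{y-s_r},\qquad C=\mathbb E_{\pi_K}\Big[\sum_{y<\rho}\sum_r\varphi_{y-s_r}+\sum_{y\ge\rho}\max_r\varphi_{y-s_r}\Big].$$

**Lemma 1.** $C\ge\Phi$ and $C\ge\gamma G$. If $p=2$, then also $C\ge(1+1/\tau)\Phi$.

*Proof:* Since $s_1=0$, we have $C\ge\Phi$. The other claims rest on the identity

$$\sum_{y=\rho}^{\Lambda-1}\Big[(y-\rho+1)\varphi_y+(\Lambda-1-y)\varphi_{y-\rho}+\sum_{c=1}^\rho\varphi_{y-c}\Big]=(\Lambda-\rho)\Phi.$$

To verify it, fix $z$ with $0\le z<\Lambda$. The coefficients of $\varphi_z$ contributed by the three terms count the integers in $[\rho,\Lambda-1]$ that are, respectively, at most $z$, greater than $z+\rho$, and in between.

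Put

$$M=\sum_{y}\min\{\varphi_y,\varphi_{y-\rho}\},\qquad W=\sum_{y=\rho}^{\Lambda-1}\mathbb E\,\varphi_{y-\sigma}.$$

The first two weights in the identity are nonnegative and add up to $\Lambda-\rho$. Therefore

$$M+\frac{W}{\tau-1}\le\Phi. \tag{8}$$

(a) *Two commodities.* By (8),

$$G\le(1-1/\tau)M+W/\tau\le(1-1/\tau)\Phi.$$

The maximum of two numbers is their sum less their minimum, so $C=2\Phi-G\ge(1+1/\tau)\Phi$. Hence $C\ge G(\tau+1)/(\tau-1)\ge\gamma G$.

(b) *At least three commodities.* Now $G\le M$ and $G\le W$. Put

$$F=\sum_{y<\rho}\varphi_y,\qquad V=\sum_y\max\{\varphi_y,\varphi_{y-\rho}\}=2\Phi-M.$$

By (8),

$$V\ge M+\frac{2W}{\tau-1}\ge\frac{\tau+1}{\tau-1}\,G. \tag{9}$$

Also $C=(p-2)F+V$. If $F\ge G/(\tau-1)$, it follows that $C\ge G(\tau+p-1)/(\tau-1)$, as required.

When $\tau\le2$, the inequality $F\ge G/(\tau-1)$ always holds. To see this, put $f=\Lambda-\rho\le\rho$. For $\rho\le y<\Lambda$, the $\rho$ possible values of $y-\sigma$ include $f,\dots,\rho-1$. For these values, bound the minimum in $G$ by $\varphi_{y-\sigma}$. For the other $f$ values, bound it by $\varphi_{y-\rho}$. Summing over $y$ gives

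$$G\le\frac f\rho\sum_{z=f}^{\rho-1}\varphi_z+\frac f\rho\sum_{z=0}^{f-1}\varphi_z=(\tau-1)F.$$

It remains to consider $\tau>2$ and $0\le F<G/(\tau-1)$. Let $\varphi'_y=\varphi_{y+\rho}$ for $y\ge0$, and $\varphi'_y=0$ for $y<0$. Define $G'$ and $V'$ from $\varphi'$, whose window has length $\Lambda-\rho$.

The terms of $G$ with $\rho\le y<2\rho$ total at most $F$, and the other terms total $G'$. Thus $G'\ge G-F$. Moreover $C\ge(p-1)F+V'$. Applying (9) to $\varphi'$, with $\tau-1$ in place of $\tau$, gives

$$C\ge(p-1)F+\frac{\tau}{\tau-2}(G-F).$$

The right side is affine in $F$. It equals $G\tau/(\tau-2)$ at $F=0$, and $G(\tau+p-1)/(\tau-1)$ at $F=G/(\tau-1)$. Hence $C\ge\gamma G$. ∎

We also need expanders. For every $\varepsilon>0$ there is a degree $\Delta$ such that, for all large $m$, some $\Delta$-regular graph on $m$ vertices has all its nontrivial eigenvalues at most $\varepsilon\Delta$ in absolute value [3].

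Let $(v_1,\dots,v_p)$ be a uniformly random walk in such a graph, so that each $v_r$ is uniform. Let $r\ne r'$, and let $Y,Y'$ be vertex sets of densities $\eta,\eta'\le\varepsilon$. The mixing lemma [9], applied to a power of the graph, gives

$$\Pr(v_r\in Y,\ v_{r'}\in Y')\le\eta\eta'+\varepsilon\sqrt{\eta\eta'}\le\varepsilon(\eta+\eta'). \tag{10}$$

*Proof of Theorem 2:* The upper bound is Theorem 1. For the lower bound, take any $\Lambda>\rho$ with $\tau<\theta_p(\alpha)$. Choose $\beta$ with $\alpha<\beta<\gamma$. Then choose an integer $J$ and a number $\varepsilon>0$ such that

$$\beta(J-\rho)>\alpha(J+\rho),\qquad(1-\beta/\gamma)(1/p-\varepsilon)\ge(p+2\beta)\varepsilon. \tag{11}$$

These constants and $\Delta$ are now fixed. Let $b\ge1/\varepsilon$ be a large integer, and put

$$m=b^{\rho+1},\qquad q=b^{\Lambda-1}.$$

We construct an $\alpha$-infeasible network with $O(m)$ nodes and arcs that satisfies (3) for all multiplicities up to $q$.

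(a) *The network.* Three kinds of arcs are used, and each satisfies (2).

- An arc *reserved for $r$* has $0\le x^r\le q$ and carries no other commodity. Here $\hat k(a)=qa_r$ and $\hat d=0$.
- A *capacity arc* of weight $w$ carries nonnegative flows of total at most $w$. Here $\hat k(a)=w\max_r a_r$ and $\hat d=0$.
- A *demand arc* of weight $w$ carries nonnegative flows of total exactly $w$. Here $\hat k(a)=w\max_r a_r$ and $\hat d(a)=w\min_r a_r$.

For each commodity $r$, take a directed path of $Jm$ arcs reserved for $r$, called its *spine*. The spines are node-disjoint. Divide each spine into consecutive *levels* $\ell=1,\dots,J$ of $m$ arcs. For $0\le c\le\rho$, divide each level into consecutive blocks of $b^c$ arcs.

Let $B^r(\ell,c,v)$ be the block of $b^c$ arcs that contains the $v$th arc of level $\ell$ of spine $r$. If $\ell\notin[1,J]$, let it be the path with no arcs at the first node of that spine.

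There is one *link* for each choice of

- a *height* $h\in\{1,\dots,J+\rho\}$,
- a type $s$,
- a cyclic shift $\zeta$ of $P$, and
- a walk $(v_1,\dots,v_p)$ in the expander on $\{1,\dots,m\}$.

A link has two new nodes, its *lower end* and its *upper end*. For each $r$, consider the block

$$B^r\big(h-s_{\zeta(r)},\ s_{\zeta(r)},\ v_r\big).$$

Join the lower end to the first node of this block, and the upper end to its last node, each by a pair of opposite arcs reserved for $r$.

Finally, put $\nu=pm\Delta^{p-1}$, the number of pairs of a shift and a walk. Give each link a demand arc of weight $\pi_D(s)b^{-h}/\nu$ from its lower end to its upper end. Give it also a capacity arc of weight $\pi_K(s)b^{-h}/(\beta\nu)$ in the opposite direction.

Call a labeling *regular* if the reserved arcs contribute nothing to $K$. This means that $t^r$ is nondecreasing along spine $r$, and that it agrees at the two ends of each opposite pair reserved for $r$. Any nonnegative integer increments along the spines extend to a regular labeling.

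For a regular labeling and a given link, let $X_r$ be the increase of $t^r$ along the block of commodity $r$. Then

$$D(t)=\sum_h b^{-h}\,\mathbb E\min_r X_r,\qquad \beta K(t)=\sum_h b^{-h}\,\mathbb E\max_r X_r. \tag{12}$$

Here the shift and the walk are uniform. The type is drawn from $\pi_D$ in the first sum and from $\pi_K$ in the second.

(b) *The network is $\alpha$-infeasible.* Give every arc of level $\ell$ the increment $b^\ell$. At height $h$, every $X_r$ is either $b^h$ or zero, and all equal $b^h$ when $\rho<h\le J$. Hence $D\ge J-\rho$ and $\beta K\le J+\rho$. By (11), $D>\alpha K$.

(c) *Small multiplicities satisfy (3).* Let $t$ have multiplicities at most $q$. The demand weights total $\sum_h b^{-h}\le1$, so $D(t)\le q$. If $t$ is not regular, then $K(t)\ge q$ and we are done. Assume therefore that $t$ is regular.

Let $S^r_\ell$ be the increase of $t^r$ along level $\ell$ of spine $r$, with $S^r_\ell=0$ for $\ell\notin[1,J]$. Put

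$$z^r_\ell=\frac{S^r_\ell}{mb^\ell},\qquad z_\ell=\frac1p\sum_r z^r_\ell,\qquad Z=\sum_{r,\ell}z^r_\ell.$$

If $Z=0$, then $D(t)=0$. Otherwise, let $\ell_0$ be the least integer with $mb^{\ell_0}Z\ge1$.

For $\ell<\ell_0$, the integer $S^r_\ell$ is at most $mb^\ell Z<1$, so it is zero. At the other end, $\sum_\ell S^r_\ell\le q$ gives

$$\sum_{\ell\ge\ell_0+\Lambda}z_\ell\le\frac{q}{mb^{\ell_0+\Lambda}}\le\frac Zb\le\varepsilon Z. \tag{13}$$

Define $\varphi_y=z_{\ell_0+y}$ for $0\le y<\Lambda$, and $\varphi_y=0$ otherwise. Then

$$\Phi\ge(1/p-\varepsilon)Z. \tag{14}$$

Fix a height $h$ and a type $s$. For a fixed shift, $X_r$ depends only on $v_r$, and its mean is $b^hz^r_{h-s_{\zeta(r)}}$. When the shift is also random, the commodity $\zeta^{-1}(c)$ is uniform for each $c\in P$, so

$$\mathbb E\,X_{\zeta^{-1}(c)}=b^hz_{h-s_c}.$$

Consequently, at every height,

$$b^{-h}\,\mathbb E\min_r X_r\le\min_c z_{h-s_c},\qquad b^{-h}\,\mathbb E\max_r X_r\ge\max_c z_{h-s_c}. \tag{15}$$

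At heights $h<\ell_0+\rho$, integrality gives more. For each fixed shift,

$$\mathbb E\,X_r\le b^hZ<b^\rho/m=1/b\le\varepsilon.$$

Thus every event $X_r\ge u$, with $u=1,2,\dots$, has probability at most $\varepsilon$. Summing (10) over $u$ gives

$$\mathbb E\min\{X_r,X_{r'}\}\le\varepsilon(\mathbb E X_r+\mathbb E X_{r'})\qquad(r\ne r').$$

Now use $\max_r X_r\ge\sum_r X_r-\sum_{r<r'}\min\{X_r,X_{r'}\}$, and average over the shift. For $h<\ell_0+\rho$ we obtain

$$b^{-h}\,\mathbb E\min_r X_r\le\varepsilon\sum_c z_{h-s_c},\qquad b^{-h}\,\mathbb E\max_r X_r\ge(1-p\varepsilon)\sum_c z_{h-s_c}. \tag{16}$$

Substitute in (12), using (16) for $h<\ell_0+\rho$ and (15) for the other heights. All the terms $z_{h-s_c}$ vanish for $h\notin[1,J+\rho]$, so the sums may be extended over all integers $h$. Also $\sum_h\sum_c z_{h-s_c}=Z$.

In the sum for $D$, the heights below $\ell_0+\rho$ contribute at most $\varepsilon Z$. The heights from $\ell_0+\Lambda$ on contribute at most $\varepsilon Z$, by (13) and $s_1=0$. The remaining heights contribute at most $G$. In the sum for $K$, we use $z_{\ell_0+y}\ge\varphi_y$. The result is

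$$D(t)\le G+2\varepsilon Z,\qquad\beta K(t)\ge C-p\varepsilon Z. \tag{17}$$

By Lemma 1, $C-\beta G\ge(1-\beta/\gamma)C\ge(1-\beta/\gamma)\Phi$. With (14) and (11), this gives

$$\beta\big(K(t)-D(t)\big)\ge\big[(1-\beta/\gamma)(1/p-\varepsilon)-(p+2\beta)\varepsilon\big]Z\ge0.$$

(d) *The exponent.* Given a large $n$, take the largest $b$ for which the network has at most $n$ nodes, and add isolated nodes. Then

$$q_p(n,\alpha)>b^{\Lambda-1}=\Omega\big(n^{(\Lambda-1)/(\rho+1)}\big).$$

By taking $\rho$ large and $\Lambda/\rho$ just below $\theta_p(\alpha)$, we bring this exponent arbitrarily close to $\theta_p(\alpha)$. ∎

**Example.** Suppose that a network stays infeasible when its upper bounds are doubled. With one commodity, an ordinary set of nodes proves infeasibility. With two commodities, the worst-case multiplicity is $n^{3+o(1)}$. With any fixed number of commodities from three on, it is $n^{4+o(1)}$.

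## V. SEPARATE LOWER BOUNDS

Suppose now that $p=2$ and that $d(\{1,2\})=d(\{1\})+d(\{2\})$ on every arc. The commodities then interact only through shared capacities. Define $q^*(n,\alpha)$ in the same way as $q_2(n,\alpha)$, but for these networks only.

**Theorem 3.** If $\alpha\ge2$, then $q^*(n,\alpha)\le1$. For fixed $\alpha$ with $1<\alpha<2$,

$$q^*(n,\alpha)=n^{1/(\alpha-1)+o(1)}.$$

*Proof:* (a) *The case $\alpha\ge2$.* This part is the familiar argument of routing each commodity alone. If (3) holds for multiplicities zero and one, then each commodity satisfies Hoffman's condition. Hence there are circulations $x^r$ with $d(\{r\})\le x^r\le k(\{r\})$. Their sum lies between $d(\{1,2\})$ and $2k(\{1,2\})$, so the network is not $\alpha$-infeasible.

(b) *Sufficiency for $\alpha<2$.* Use the construction in part (b) of the proof of Theorem 1. The function $\hat d$ is now linear, so (6) gives

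$$\int_0^\infty\mathbb E\,D(T_\delta)\,d\delta=(\lambda+\kappa)D(t).$$

In view of the first inequality in (7), it suffices that $\alpha(\lambda+\kappa)\ge\lambda+2\kappa$. This holds for $H=2(2en)^{(2-\alpha)/(\alpha-1)}$. The multiplicities are then at most $nH=O(n^{1/(\alpha-1)})$.

(c) *Necessity for $\alpha<2$.* Take $1<\tau<1/(\alpha-1)$. Replace $\gamma$ by $1+1/\tau$, which exceeds $\alpha$, and choose the constants as in (11).

In the network of Sec. IV, delete the demand arcs. Give each arc of level $\ell$ of spine $r$ the lower bound $1/(2mb^\ell)$ for commodity $r$. The lower bounds are now separate, and they still total at most one. Hence an irregular labeling with multiplicities at most $q$ satisfies (3).

For a regular labeling, $K(t)$ is unchanged and $D(t)=Z/2$. The labeling with increments $b^\ell$ has $D=J$ and $\beta K\le J+\rho$, so the network is $\alpha$-infeasible.

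For a regular labeling with multiplicities at most $q$ and $Z>0$, inequalities (14) and (17) give

$$D(t)\le\Phi+\varepsilon Z,\qquad\beta K(t)\ge C-2\varepsilon Z.$$

By Lemma 1, $C\ge\gamma\Phi$, so $C-\beta\Phi\ge(1-\beta/\gamma)\Phi$. Now (11) and (14) give $K(t)\ge D(t)$. Letting $\rho$ grow with $\tau$ just below $1/(\alpha-1)$ completes the proof, as in part (d) of Theorem 2. ∎

**Example.** For two commodities with separate lower bounds, ordinary sets decide feasibility to within a factor of 2. No smaller constant factor is obtained with multiplicities of order $n$. The factor $3/2$ requires multiplicities $n^{2+o(1)}$.

The exact exponent for three or more commodities with separate lower bounds is not determined here.
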